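# The Price of Confidence in Parameter-Free Online Convex Optimization with Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study unconstrained online convex optimization when the subgradient noise has only a finite $p$-th moment, $p\in(1,2]$. Jun and Orabona (COLT 2019) obtained parameter-free regret in expectation under sub-exponential noise. Zhang and Cutkosky (NeurIPS 2022) reached heavy tails and high probability, with additional logarithmic factors and no matching lower bound. We determine the minimax regret, including its logarithmic factors. We do so in expectation, at a fixed confidence level, and when the whole tail of the regret against the origin is prescribed. One betting algorithm attains all of these rates. The costs of confidence and of adaptation turn out to multiply. With variance $\sigma^2$, failure probability $\delta$, and $L$ the usual logarithm of the comparator norm, the noise costs $\sigma\|u\|\sqrt{TL\ln(L/\delta)}$. A polynomial tail raises this to $\sigma\|u\|\sqrt T L$, and an exponential tail rules out parameter-free regret, even for Gaussian noise.

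## 1 Introduction

In unconstrained Online Convex Optimization (OCO), a learner plays points $x_t$ of a Banach space against convex losses $\ell_t$. Its performance against a comparator $u$ is

$$\operatorname{Regret}_T(u)=\sum_{t=1}^T\ell_t(x_t)-\sum_{t=1}^T\ell_t(u).$$

A *parameter-free* learner keeps $\operatorname{Regret}_T(0)$ below a budget $\tau$, while its regret against every other $u$ is nearly linear in $\|u\|$. We consider subgradients of norm at most $G$, observed through zero-mean noise with $p$-th moment at most $\sigma^p$. Throughout,

$$q=\frac{p}{p-1},\qquad L=\ln\Big(e+\frac{\|u\|GT}{\tau}\Big).$$

The BANCO algorithm of Jun and Orabona (2019) has expected regret of order $\|u\|(G+\sigma)\sqrt{TL}$ when the noise is sub-exponential. They left heavy tails and high-probability bounds open. Van der Hoeven (2019) treated unknown symmetric noise, also in expectation. The strongest result we know for unbounded domains is that of Zhang and Cutkosky (2022): with probability $1-\delta$,

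$$\operatorname{Regret}_T(u)\le\tilde O\Big(\tau\ln\frac1\delta+\|u\|(G+\sigma)T^{1/p}\ln\frac T\delta\,\ln\frac{\|u\|T}{\tau}\Big).$$

Liu (2025) pointed out that this bound does not recover $\sqrt T$ when $\sigma=0$. His optimal expected bounds, and the dynamic ones of Aggarwal (2026), concern bounded domains. The high-probability bounds of Liautaud et al. (2026) need bounded iterates, sub-exponential noise, and a curvature condition. As for lower bounds, a factor $\sqrt L$ is necessary without noise (Orabona, 2013) and for the expected error of stochastic optimization (Carmon and Hinder, 2024).

These results leave a basic question unanswered: what does it cost to keep the budget $\tau$ with a given confidence? We answer it with matching upper and lower bounds. Our algorithm guarantees

$$\mathbb E\operatorname{Regret}_T(u)\le\tau+O\Big(\|u\|\big(G\sqrt{TL}+\sigma T^{1/p}L^{1/q}\big)\Big).\tag{1}$$

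For $p=2$, this is the rate of BANCO with no assumption beyond finite variance. When tuned to a confidence level, the algorithm guarantees, with probability $1-\delta$,

$$\operatorname{Regret}_T(u)\le\tau+O\Big(\|u\|\Big(G\sqrt{TL}+\sigma T^{1/p}\big(L\ln\tfrac L\delta\big)^{1/q}\Big)\Big)\tag{2}$$

for all $u$ with $L\ln^2(L/\delta)\le T$. The full theorem also covers short horizons. Compared with Zhang and Cutkosky (2022), the coefficient of $G$ falls from $T^{1/p}$ to $\sqrt T$. Moreover, $\ln(T/\delta)$ becomes $\ln(L/\delta)$, and both logarithms have exponent $1/q\le1/2$.

Bound (2) is a special case of a general trade-off. Suppose that the regret against the origin may exceed $2^{j-1}\tau$ with probability at most $\delta_j$, for every $j$. Then the optimal noise term is governed by $\sum_{j\lesssim L}\ln(j/\delta_j)$. The learner pays for confidence again at each doubling of its wealth. Trade-offs between regret and tail risk have been studied for stochastic bandits by Simchi-Levi et al. (2023), but we know of none for comparator adaptivity.

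Section 2 defines the rates, and Section 3 explains the obstacles. We give the one-dimensional algorithm in Section 4, the main theorem in Section 5, and the lower bounds in Section 6. Section 7 contains two applications, and Section 8 lists open problems.

## 2 Problem Definition and Preliminaries

**Notations.** Let $V$ be a real Banach space with dual norm $\|\cdot\|_\star$. We write $a^+=\max\{a,0\}$. The vector $z$ clipped at radius $2M$ is $[z]_M=z\min\{1,2M/\|z\|_\star\}$.

**OCO with heavy-tailed noise.** In round $t\le T$, the learner plays $x_t$. The adversary sees $x_t$ and the past. It then chooses a convex $\ell_t$ and a negative subgradient $g_t\in-\partial\ell_t(x_t)$ with $\|g_t\|_\star\le G$. The learner observes only $\hat g_t=g_t+\xi_t$. Both players may randomize.

Let $\mathbb E_t$ condition on everything that precedes the draw of $\xi_t$. For some $0<\sigma\le\bar\sigma$, we assume

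$$\mathbb E_t\xi_t=0,\qquad \sup_{\|v\|\le1}\mathbb E_t|\langle\xi_t,v\rangle|^p\le\sigma^p,\qquad\mathbb E_t\|\xi_t\|_\star^p\le\bar\sigma^p .$$

The learner knows $T,G,p,\sigma,\bar\sigma$. The case $\sigma=\bar\sigma$ is the usual heavy-tailed model, used in (1) and (2). The assumptions of Jun and Orabona (2019) imply ours with $p=2$ and $\sigma$ at most their $\sigma_{\rm 1D}$.

**Safety.** A learner is *safe in expectation* if $\mathbb E\operatorname{Regret}_T(0)\le\tau$ against every adversary.

A *tail profile* is a sequence with $0<\delta_1\le10^{-3}$ and $\delta_j^2\le\delta_{j+1}\le\delta_j$. A learner is *safe for the profile* if, against every adversary,

$$\mathbb P\big(\operatorname{Regret}_T(0)>2^{j-1}\tau\big)\le\delta_j\qquad\text{for all }j\ge1.$$

The constant profile is an ordinary high-probability guarantee. The other extreme, $\delta_{j+1}=\delta_j^2$, is an exponential tail.

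**The cost of noise.** For $k>0$, define

$$M(k)=\max\Big\{G,\ \sigma\big(\tfrac Tk\big)^{1/p}\Big\},\quad r(k)=\max\Big\{1,\ \tfrac G\sigma\big(\tfrac kT\big)^{1/p}\Big\},\quad\rho(k)=\frac{kM(k)}{1+\ln r(k)}.$$

Since $M=r\sigma(T/k)^{1/p}$, we have

$$\Big(\frac\sigma M\Big)^p=\frac k{Tr^p},\qquad\rho(k)=\sigma T^{1/p}k^{1/q}\,\frac r{1+\ln r}.\tag{3}$$

Hence $\rho(k)/k^{1/q}$ is nondecreasing in $k$, and $\rho(k)/k$ is nonincreasing. Furthermore,

$$\sigma T^{1/p}k^{1/q}\le\rho(k)\le\max\{\sigma T^{1/p}k^{1/q},\,Gk\},\qquad M(k)\le\max\{G,\,\rho(k)/k\}.\tag{4}$$

We write $\bar M$ and $\bar\rho$ for the same functions with $\bar\sigma$ in place of $\sigma$.

**Schedules and rates.** A *schedule* is a sequence with $1\le\Lambda_j\le\Lambda_{j+1}\le2\Lambda_j$. It determines

$$K_J=\sum_{j\le J}\Lambda_j,\qquad\Psi_J=\min\big\{GT,\ G\sqrt{TJ}+\rho(K_J)\big\},\qquad\Phi(U)=\max_{J\ge1}\big(U\Psi_J-2^J\tau\big)^+,$$

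and $\bar\delta_m=\sum_{j\ge m}e^{-\Lambda_j}$. We use two kinds of schedule.

- For safety in expectation, $\Lambda_j=1$.
- For a tail profile, $\Lambda_j=\ln(8j^2/\delta_j)$. This is a schedule, and $\bar\delta_m\le\delta_m\pi^2/48\le\delta_m/4$.

We will show that $\Phi$ is the minimax regret, up to an additive $\tau$ and a constant rescaling of its argument.

## 3 Why Direct Approaches Fall Short

This section is informal, and no proof depends on it.

The potential of BANCO is exponential in the observations, so its expectation can be infinite under heavy tails. Clipping repairs this, but an expected bound still says little about the tail. Regret can be very negative, so Markov's inequality does not apply. Martingale concentration gives an error proportional to the largest bet, and that bet may far exceed the final wealth.

The difficulty is inherent. Take Gaussian noise and a gambler who has seen drift $\mu$ and now bets a fraction $\beta$ of her wealth. If the drift turns to $-\mu$, the noise hides the change for about $\sigma^2\Lambda/\mu^2$ rounds with probability $e^{-\Lambda}$. To survive this, she needs $\beta\lesssim\mu/(\sigma^2\Lambda)$. Doubling her wealth then takes about $\sigma^2\Lambda/\mu^2$ rounds. The change can come during any doubling, so $J$ doublings take $\sigma^2K_J/\mu^2$ rounds. A drift below $\sigma\sqrt{K_J/T}$ therefore cannot be exploited in time.

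This suggests a design. The gambler should save part of her capital at every doubling, and choose the next betting fraction so that her savings cover the estimation error.

## 4 One-dimensional Betting with Savings

Set $\lambda(k)=k/(4\rho(k))$ and $\nu(k)=24\rho(k)/T$. The next lemma controls the bias, the fluctuation, and the square of the clipping error together.

**Lemma 1.** *Fix $k>0$. Let $\|g\|_\star\le G$, and let $\xi$ have mean zero and $\mathbb E\|\xi\|_\star^p\le\sigma^p$. Put $\zeta=[g+\xi]_M-g$. For all $\|v\|\le1$ and $0\le\eta\le\lambda$,*

$$\mathbb E\exp\Big(\eta\Big(\langle\zeta,v\rangle+\frac{\|\zeta\|_\star^2}{9M}-\nu\Big)\Big)\le1.$$

*In particular, the expression multiplying $\eta$ has nonpositive mean.*

*Proof.* By Jensen's inequality, it suffices to take $\eta=\lambda$. Let

$$\theta=\lambda M=\frac{1+\ln r}4,\quad N=\frac{\|\xi\|_\star}M,\quad Y=\frac{\langle\xi,v\rangle}M,\quad X=\frac{\langle\zeta,v\rangle}M+\frac{\|\zeta\|_\star^2}{9M^2}.$$

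If $N\le1$, no clipping occurs, because $G\le M$. Then $X=Y+N^2/9$ and $|X|\le10N/9$. The exponential series gives

$$e^{\theta X}-1-\theta Y\le\frac{\theta N^2}9+N^2\Big(e^{10\theta/9}-1-\frac{10\theta}9\Big)\le N^pe^{4\theta}.$$

If $N>1$, then $\|\zeta\|_\star\le3M$ gives $X\le4$. Hence $e^{\theta X}-1-\theta Y\le e^{4\theta}+\theta N\le2N^pe^{4\theta}$.

Now $\mathbb EY=0$ and $e^{4\theta}=er$. By (3), $\mathbb EN^p\le k/(Tr^p)$. Therefore $\mathbb Ee^{\theta X}\le1+2ek/T\le e^{6k/T}=e^{\lambda\nu}$. ∎

Algorithm 1 follows the coin-betting approach of Orabona and Pál (2016). Subtracting $\nu$ plays the role of the bias-cancelling regularizer of Zhang and Cutkosky (2022). Setting capital aside is a known device of game-theoretic probability (Dawid et al., 2011). The optimal rates come from matching the clipping radius and the betting fraction to the confidence needed at each wealth level.

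> **Algorithm 1: Betting with savings**
>
> For epochs $j=1,2,\dots$, until $T$ rounds have been played:
>
> 1. Let $M_j,\rho_j,\lambda_j,\nu_j$ be the values of $M,\rho,\lambda,\nu$ at $K_j$.
> 2. Set $h_j=G\sqrt{T/j}+\Lambda_j\rho_j/K_j$ and $\beta_j=1/(64h_j)$.
> 3. Set the working capital to $Z=\tau_j:=2^{j-2}\tau$.
> 4. While $Z<3\tau_j$: play $w_t=\beta_jZ$, observe $\hat g_t$, set $y_t=[\hat g_t]_{M_j}-\nu_j$, and update $Z\leftarrow Z(1+\beta_jy_t)$.

The algorithm competes with nonnegative comparators, which is all that Section 5 needs. The following theorem is proved in Appendix A.

**Theorem 2.** *Let $V=\mathbb R$ and fix a schedule. For $U\ge0$, put*

$$R_t(U)=\sum_{s\le t}g_s(U-w_s),\qquad\mathcal B_1(U)=\tau+\max_{J\ge1}\Big(178\,qU\Psi_J-\tfrac3{16}2^J\tau\Big).$$

*Algorithm 1 has the following guarantees.*

1. *$\mathbb ER_t(U)\le\mathcal B_1(U)$ for all $t\le T$ and $U\ge0$.*
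2. *$\mathbb P(\max_{t\le T}R_t(0)>2^{m-1}\tau)\le\bar\delta_m$ for all $m\ge1$.*
3. *With probability at least $1-2\bar\delta_1$, $R_t(U)\le\mathcal B_1(U)$ simultaneously for all $t\le T$ and $U\ge0$.*

## 5 Banach Online Convex Optimization with Heavy Tails

We use the magnitude and direction reduction of Cutkosky and Orabona (2018), as BANCO does. Assume a deterministic learner $\mathcal A$ on the unit ball, and a constant $D\ge1$, such that for all inputs $z_1,z_2,\dots$ and all $t$, its plays satisfy

$$\sup_{\|v\|\le1}\sum_{s\le t}\langle z_s,v-v_s\rangle\le D\Big(\sum_{s\le t}\|z_s\|_\star^2\Big)^{1/2}.\tag{5}$$

In a Hilbert space, projected gradient ascent with adaptive steps gives $D=2\sqrt2$. If $\frac12\|\cdot\|^2$ is $\alpha$-strongly convex, scale-free follow-the-regularized-leader gives $D=O(\alpha^{-1/2})$ (Orabona and Pál, 2018).

> **Algorithm 2: Betting with savings in a Banach space**
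>
> In each round $t$:
>
> 1. Get $w_t$ from Algorithm 1 and $v_t$ from $\mathcal A$, and play $x_t=w_tv_t$.
> 2. Send $\langle\hat g_t,v_t\rangle$ to Algorithm 1.
> 3. Send $z_t=[\hat g_t]_{\bar M(\Lambda_1)}$ to $\mathcal A$.

Our main theorem is proved in Appendix B.

**Theorem 3.** *Fix a schedule. Let $\Delta=\min\{GT,\ G\sqrt T+\bar\rho(\Lambda_1)\}$ and*

$$\mathcal B(u)=\tau+\max_{J\ge1}\Big(1000\|u\|\,(q\Psi_J+D\Delta)-2^J\tau\Big)^+.$$

*Algorithm 2 has the following guarantees.*

1. *$\mathbb E\operatorname{Regret}_t(u)\le\mathcal B(u)$ for all $t\le T$ and $u\in V$.*
2. *$\mathbb P(\max_{t\le T}\operatorname{Regret}_t(0)>2^{m-1}\tau)\le\bar\delta_m$ for all $m\ge1$.*
3. *With probability at least $1-3\bar\delta_1$, $\operatorname{Regret}_t(u)\le\mathcal B(u)$ simultaneously for all $t\le T$ and $u\in V$.*

The algorithm is thus always safe in expectation. With the schedule of a tail profile, it is also safe for that profile, and item 3 holds with probability at least $1-\delta_1$.

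If $\bar\sigma=\sigma$, then $\Delta=\Psi_1\le\Psi_J$, and so

$$\mathcal B(u)\le\tau+\Phi\big(1000(q+D)\|u\|\big).\tag{6}$$

To evaluate $\Phi$ at $U=\|u\|$, use

$$\tfrac12U\Psi_{\lceil L/5\rceil}\le\Phi(U)\le U\Psi_{\lceil2L\rceil},\tag{7}$$

where the left inequality requires $UG\ge4\tau$. For the right inequality, $\Psi_J\le GT$ shows that only $J\le\log_2(UGT/\tau)$ can contribute. For the left one, take $J=\lfloor\log_2(UG\sqrt T/(2\tau))\rfloor\ge L/5$ and use $\Psi_J\ge G\sqrt T$.

For example, take $\Lambda_j=1$. By (4), (7), and $\min\{T,J\}\le\sqrt{TJ}$,

$$\mathbb E\operatorname{Regret}_T(u)\le\tau+O\Big(\|u\|\Big(G\sqrt{TL}+\sigma T^{1/p}L^{1/q}+D\big(G\sqrt T+\bar\sigma T^{1/p}\big)\Big)\Big),\tag{8}$$

with a constant depending only on $p$. Only the directional moment multiplies the logarithm, and no sub-exponential parameter appears. If $T$ is unknown, restarting on blocks of length $2^i$ with budgets $2^{-i-1}\tau$, $i\ge0$, preserves (8).

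The constant profile $\delta_j=\delta$ has $K_J\asymp J\ln(J/\delta)$, and it gives (2) in the same way.

## 6 Lower Bounds

The next theorem matches (6) for every horizon, noise level, and comparator norm.

**Theorem 4.** *There is a universal constant $c>0$ such that the following holds for $V=\mathbb R$, all $T\ge1$, all $p\in(1,2]$, and all $G,\sigma,\tau,U>0$.*

1. *If a learner is safe in expectation, some adversary forces $\mathbb E\operatorname{Regret}_T(U)\ge\Phi(cU)$, where $\Lambda_j=1$.*
2. *If a learner is safe for a tail profile, some adversary forces $\operatorname{Regret}_T(U)\ge\Phi(cU)$ with probability at least $1/8$, where $\Lambda_j=\ln(8j^2/\delta_j)$.*

*For $p=2$, restrict the noise of each round to be zero or $\mathcal N(0,\sigma^2)$, both in the definition of safety and in the conclusion. Both claims then hold with $\sigma\sqrt{Tk}$ in place of $\rho(k)$.*

The losses in the proof are linear. Composing them with a norming functional extends the theorem to every nonzero Banach space.

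Item 1 adapts the two-point testing idea of Carmon and Hinder (2024, Theorem 1). Item 2 needs an adversary that can strike at every wealth level. It reverses the drift only at levels where the learner has a sufficient chance of betting heavily without noticing. Safety makes these attacks rare, so they cost the comparator little. At the other levels, a change of measure shows that the learner is likely to be slow. Appendix C gives the proof.

Let $\bar\sigma=\sigma$, and let $\|u\|G/\tau$ exceed a universal constant. By Theorems 3 and 4 and (7), the minimax regret has order

$$\|u\|\min\big\{GT,\ G\sqrt{TL}+\rho(K)\big\},$$

with constants depending only on $p$ and $D$, and with $K$ as follows.

| Requirement on $\operatorname{Regret}_T(0)$ | $K$ |
|---|---|
| Mean at most $\tau$ | $L$ |
| At most $\tau$ with probability $1-\delta$, where $\delta\le10^{-3}$ | $L\ln(L/\delta)$ |
| Polynomial tail $\delta_j=\delta2^{-a(j-1)}$, where $a>0$ and $\delta\le\min\{10^{-3},2^{-a}\}$ | $L\ln(L/\delta)+aL^2$ |

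## 7 Applications

### 7.1 Locally Differentially Private SGD

Let $H(x)=\mathbb E\,h(x,X)$ on Euclidean $\mathbb R^d$, where $h$ is convex and $1$-Lipschitz in $x$. As in Jun and Orabona (2019), each fresh sample subgradient is made $\epsilon$-locally private by adding noise with density proportional to $\exp(-\epsilon\|z\|_2/2)$.

**Corollary 5.** *For $\epsilon\le1$ and $\Lambda_j=1$, the average $\bar x$ of the iterates of Algorithm 2 satisfies, for every $u$,*

$$\mathbb EH(\bar x)-H(u)=O\Big(\frac\tau T+\frac{\|u\|_2\,(d+\sqrt{dL})}{\epsilon\sqrt T}\Big).$$

*Proof.* The added noise is isotropic, and its norm has a Gamma law with second moment $4d(d+1)/\epsilon^2$. With $\ell_t=H$ and $p=2$, we may therefore take $\bar\sigma^2=1+4d(d+1)/\epsilon^2$ and $\sigma^2=1+4(d+1)/\epsilon^2$. Apply (8) and Jensen's inequality. ∎

In the corresponding corollary of Jun and Orabona (2019), the logarithmic factor multiplies $d$. Here it multiplies $\sqrt d$.

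### 7.2 Exponential Tails Exclude Parameter-Free Regret

One might hope for a single learner that has $\operatorname{Regret}_T(0)=O(\ln(1/\delta))$ with probability $1-\delta$ for every $\delta$. Such a learner cannot be parameter-free.

**Corollary 6.** *Suppose a learner is safe for $\delta_j=1000^{-2^{j-1}}$. Let*

$$m=\min\big\{cUGT,\ (cU\sigma)^pT/\tau^{p-1}\big\}.$$

*If $m\ge16\tau$, some adversary forces $\operatorname{Regret}_T(U)\ge m/8$ with probability at least $1/8$.*

*Proof.* Here $K_J\ge2^J$. Choose $J\ge1$ with $m/16<2^J\tau\le m/8$. By (4),

$$cU\Psi_J\ge\min\{m,\ m^{1/p}(2^J\tau)^{1/q}\}\ge m/4.$$

Hence $\Phi(cU)\ge m/8$, and Theorem 4 applies. ∎

For $p=2$ and $\tau=\sigma\sqrt T$, the second term of $m$ has order $U^2\sigma\sqrt T$. The quadratic dependence on the comparator, familiar from gradient descent, is thus forced by an exponential tail. The same proof applies to Gaussian noise.

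## 8 Conclusion and Future Work

We characterized the regret of unconstrained OCO under a $p$-th moment condition, as a function of the risk accepted against the origin. Finite variance suffices for the expected rate of BANCO. Confidence, however, must be paid for at each doubling of wealth.

Several questions remain. First, our numerical constants are loose, and we do not know whether the factor $q$ is needed as $p\to1$. Second, the lower bounds use an adversary who sees the current play, and oblivious adversaries may allow better rates. Third, we have not shown that the high-probability direction term is optimal when $\sigma\ll\bar\sigma$. Finally, the algorithm needs the noise parameters as input.

# Appendices

## A Proof of Theorem 2

Fix $t\le T$, and let $J\le T$ be the epoch containing round $t$. For a round $s$ in epoch $j$, put

$$\zeta_s=[\hat g_s]_{M_j}-g_s,\qquad b_s=-\zeta_s+\frac{\zeta_s^2}{9M_j}-\nu_j,$$

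so that $y_s=g_s+\zeta_s-\nu_j$. Define

$$A_t=\sum_{s\le t}w_s(y_s-g_s),\qquad B_t=\sum_{s\le t}b_s.$$

By (4) and $j\le T$, we have $M_j\le h_j$. Since $K_j\le j\Lambda_j\le T\Lambda_j$, we also have $\nu_j\le24h_j$. Thus $|\beta_jy_s|\le26/64<1/2$. In epoch $j$, the working capital therefore stays in $(0,4.5\tau_j)$, and $0<w_s\le3\beta_j\tau_j$.

**The learner's gain.** The sum of $w_sy_s$ is at least $2\tau_j$ over a completed epoch $j$. Over the rounds of epoch $J$ up to $t$, it is at least $-\tau_J$. Since $\sum_{j<J}\tau_j=\tau_J-\tau/2$,

$$\sum_{s\le t}w_sg_s\ge\tau_J-\tau-A_t.\tag{9}$$

**The comparator's gain.** Let $I_j$ be the set of rounds of epoch $j$ up to time $t$. We have $\sum_{I_j}\ln(1+\beta_jy_s)\le\ln4.5<2$. The inequality $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$ then gives

$$\sum_{I_j}y_s\le128h_j+\sum_{I_j}\beta_jy_s^2.$$

By the definition of $h_j$ and the bounds above,

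$$\beta_jy_s^2\le3\beta_j(G^2+\zeta_s^2+\nu_j^2)\le G\sqrt{j/T}+\frac{\zeta_s^2}{9M_j}+2\nu_j.$$

Substituting $g_s=y_s-\zeta_s+\nu_j$ yields

$$\sum_{I_j}g_s\le128h_j+\sum_{I_j}\big(G\sqrt{j/T}+4\nu_j+b_s\big).$$

Because $\rho(k)/k^{1/q}$ is nondecreasing,

$$\sum_{j\le J}\frac{\Lambda_j\rho_j}{K_j}\le\frac{\rho_J}{K_J^{1/q}}\sum_{j\le J}\Lambda_jK_j^{-1/p}\le\frac{\rho_J}{K_J^{1/q}}\int_0^{K_J}k^{-1/p}\,dk=q\rho_J.$$

Hence $\sum_{j\le J}h_j\le2G\sqrt{TJ}+q\rho_J$. Summing over epochs gives

$$\sum_{s\le t}g_s\le257G\sqrt{TJ}+(128q+96)\rho_J+B_t.$$

We also have $\sum_{s\le t}g_s\le GT$ and $q\ge2$. Together with (9), this shows that on every sample path,

$$R_t(U)\le\tau+176\,qU\Psi_J-\tau_J+U\min\{GT,B_t^+\}+A_t.\tag{10}$$

**The term $B_t$.** The sequence $\lambda_j$ is nondecreasing. By Lemma 1 with $v=-1$, the process $e^{\lambda_1B_t}$ is a supermartingale starting at $1$. Therefore $\mathbb EB_t^+\le1/\lambda_1\le4\rho_1$. By Ville's inequality, $\max_tB_t\le\Lambda_1/\lambda_1=4\rho_1$ with probability at least $1-e^{-\Lambda_1}$. So $\min\{GT,B_t^+\}$ is at most $4\Psi_1$, both in expectation and on this event.

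**The term $A_t$.** Its increments $w_s(\zeta_s-\nu_j)$ are bounded. By Lemma 1 they have nonpositive conditional mean, so $\mathbb EA_t\le0$. Item 1 follows from (10) by maximizing over $J$, taking expectations, and using $4\Psi_1\le2q\Psi_J$.

For the tail bounds, let $A_t^{(n)}$ be the part of $A_t$ that comes from epochs $j\le n$. The sequence $\tau_j/\Lambda_j$ is nondecreasing. In these epochs,

$$\frac{w_s}{\lambda_j}\le\frac{3\tau_j}{64h_j}\cdot\frac{4\rho_j}{K_j}\le\frac{\tau_j}{4\Lambda_j}\le\frac{\tau_n}{4\Lambda_n}.$$

Apply Lemma 1 with $v=1$ and $\eta=4\Lambda_nw_s/\tau_n\le\lambda_j$, and drop the nonnegative quadratic term. It follows that $\exp(4\Lambda_nA_t^{(n)}/\tau_n)$ is a supermartingale. Hence

$$\mathbb P\Big(\max_tA_t^{(n)}>\tau_n/4\Big)\le e^{-\Lambda_n}.$$

Note that $A_t=A_t^{(n)}$ whenever $n\ge J$. By a union bound over $n\ge m$, with probability at least $1-\bar\delta_m$,

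$$A_t\le\tfrac14\tau_{\max\{J,m\}}\qquad\text{for all }t\le T.\tag{11}$$

On this event, (10) gives $R_t(0)\le\tau$ if $J\ge m$. If $J<m$, then $m\ge2$ and $R_t(0)\le\tau+2^{m-4}\tau\le2^{m-1}\tau$. This proves item 2.

For item 3, insert (11) with $m=1$ and the high-probability bound on $B_t$ into (10). Then use $\frac34\tau_J=\frac3{16}2^J\tau$. ∎

## B Proof of Theorem 3

The scalars $\langle\hat g_t,v_t\rangle$ satisfy the assumptions of Theorem 2 with parameters $G$ and $\sigma$. Let $R_t$ be the regret of Algorithm 1 on their conditional means. By convexity,

$$\operatorname{Regret}_t(u)\le R_t(\|u\|)+\|u\|Y_t,\qquad Y_t=\sup_{\|v\|\le1}\sum_{s\le t}\langle g_s,v-v_s\rangle.\tag{12}$$

Setting $u=0$ proves item 2.

In the rest of this proof, $M,\rho,\lambda,\nu$ are computed with $\bar\sigma$ at $k=\Lambda_1$. Put $\zeta_s=z_s-g_s$ and $S_t=\sum_{s\le t}\|\zeta_s\|_\star^2$.

Following the auxiliary-sequence argument of Nemirovski et al. (2009), let $v_s'$ be the plays of a second copy of $\mathcal A$ on the inputs $\zeta_1,\zeta_2,\dots$. This copy exists only in the analysis. We have the identity

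$$\langle g_s,v-v_s\rangle=\langle z_s,v-v_s\rangle+\langle\zeta_s,-v-v_s'\rangle+\langle\zeta_s,v_s+v_s'\rangle.$$

Apply (5) to both copies, and use $(\sum_{s\le t}\|z_s\|_\star^2)^{1/2}\le G\sqrt T+\sqrt{S_t}$. This gives

$$Y_t\le DG\sqrt T+2D\sqrt{S_t}+\sum_{s\le t}\langle\zeta_s,v_s+v_s'\rangle.$$

Since $\sqrt{S_t}\le S_t/(9M)+9M/4$ and $\nu T=24\rho$,

$$Y_t\le D\big(G\sqrt T+\tfrac92M+48\rho+2X_t\big),\qquad X_t=\sum_{s\le t}\Big(\Big\langle\zeta_s,\frac{v_s+v_s'}{2D}\Big\rangle+\frac{\|\zeta_s\|_\star^2}{9M}-\nu\Big).$$

The vector $(v_s+v_s')/(2D)$ lies in the unit ball and is determined before $\xi_s$ is drawn. By Lemma 1, $\mathbb EX_t\le0$. By Lemma 1 and Ville's inequality, $\max_tX_t\le\Lambda_1/\lambda=4\rho$ with probability at least $1-e^{-\Lambda_1}$.

Also, $M\le G+\rho$ by (4), and $Y_t\le2GT$ always. Thus $Y_t\le61D\Delta$, both in expectation and on the event above.

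Combining this with (12) and Theorem 2 bounds the regret, in the senses of items 1 and 3, by

$$\tau+\max_{J\ge1}\Big(\|u\|(178\,q\Psi_J+61D\Delta)-\tfrac3{16}2^J\tau\Big).$$

This is at most $\mathcal B(u)$, because $178\cdot16/3<1000$. ∎

## C Proof of Theorem 4

We write $w_t\in\mathbb R$ for the plays and use the losses $\ell_t(w)=-g_tw$. A randomized learner is a sequence of probability kernels from past plays and observations to the next play.

For laws $\mathbb Q,\mathbb P$ and an event $E$, the data-processing inequality gives

$$\mathbb Q(E)\ln\frac1{\mathbb P(E)}\le\operatorname{KL}(\mathbb Q\|\mathbb P)+\ln2.\tag{13}$$

If $\Phi(cU)=0$, zero losses prove the claim. Otherwise, it suffices to force regret $c'U\Psi_J-C2^J\tau$ for each fixed $J$, with universal constants $c'>0$ and $C\ge1$. We then take $c=c'/C$ and the $J$ that attains $\Phi(cU)$.

Fix $J$, and set

$$\Psi^G=G\sqrt{T\min\{J,T\}},\qquad\Psi^\sigma=\min\{GT,\rho(K_J)\}.$$

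Since $\Psi_J\le2\max\{\Psi^G,\Psi^\sigma\}$, we can treat these two terms separately.

### C.1 Two feedback laws that are hard to distinguish

**Lemma 7.** *Let $k>0$, $\gamma=2^{-15}$, and $\mu=\gamma\min\{GT,\rho(k)\}/(6T)$. There are laws $Q$ and $P$ of the pair $(g,\hat g)$, both allowed by Section 2, with the following properties.*

- *Under $Q$, $\mathbb Eg=4\mu$ and $\mathbb Eg^+\le6\mu$.*
- *Under $P$, $g$ is a constant in $[-2\mu,-\mu]$.*
- *Under each law, $g$ is a function of $\hat g$.*
- *The marginals of $\hat g$ satisfy $\kappa:=\operatorname{KL}(Q_{\hat g}\|P_{\hat g})\le2\gamma k/T$.*

*Proof.* The function $\rho$ is continuous and increases from $0$. By decreasing $k$ if necessary, we may assume $\rho(k)\le GT$. Put

$$\pi_1=\frac{6\mu}M=\frac{\gamma k}{T(1+\ln r)}\le\gamma,\qquad\pi_0=\frac{\pi_1}{6r^p}.$$

Let $\hat g=MI-2\mu$, where $I$ is Bernoulli with mean $\pi_1$ under $Q$ and $\pi_0$ under $P$. A Bernoulli variable with mean $\pi$ has central absolute $p$-th moment at most $2\pi$.

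Under $P$, set $g=M\pi_0-2\mu\in[-2\mu,-\mu]$. By (3), the noise moment is at most $2M^p\pi_0\le\sigma^p$.

Under $Q$, there are two cases.

- If $r=1$, set $g=4\mu$. By (3), the noise moment is at most $2M^p\pi_1\le\sigma^p$.
- If $r>1$, then $M=G$. Set $g=\hat g\in[-G,G]$, with no noise. Then $\mathbb Eg=4\mu$ and $\mathbb Eg^+\le G\pi_1=6\mu$.

Finally, $\kappa\le\pi_1\ln(\pi_1/\pi_0)\le2\pi_1(1+\ln r)=2\gamma k/T$. ∎

For the Gaussian statement, define $\mu$ with $\sigma\sqrt{Tk}$ in place of $\rho(k)$. Take $g=4\mu$ under $Q$ and $g=-\mu$ under $P$, each with $\mathcal N(0,\sigma^2)$ noise. Then $\kappa=25\mu^2/(2\sigma^2)\le2\gamma k/T$. All other feedback below is noiseless, so the rest of the proof is unchanged.

### C.2 Safety in expectation

Consider two laws with $\mathbb E_Qg=4\mu\le G$, $\mathbb E_Pg\le-\mu$, and $\kappa T\le J/4$. We have two such pairs.

- Lemma 7 with $k=K_J=J$ gives one with $\mu T=\gamma\Psi^\sigma/6$.
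- Noiseless $\pm G$ coins with means $4\mu$ and $-\mu$ give one with $\mu T=\Psi^G/11$. Indeed, the $\chi^2$ bound gives $\kappa\le25\mu^2/(G^2-\mu^2)\le J/(4T)$.

Define two adversaries. Both answer $g_t=\hat g_t=G$ when $w_t<0$, and $g_t=\hat g_t=-G$ when $w_t>U$. Otherwise, one draws from $Q$ and the other from $P$. Let $\mathbb Q$ and $\mathbb P$ be the resulting laws of the plays and observations. By the chain rule, their divergence is at most $J/4$.

Conditioning on $w_t$ in each round gives

$$\mathbb E_{\mathbb Q}\operatorname{Regret}_T(U)\ge4\mu\,\mathbb E_{\mathbb Q}\sum_t(U-w_t^+)^+\ge0,\qquad\tau\ge\mathbb E_{\mathbb P}\operatorname{Regret}_T(0)\ge\mu\,\mathbb E_{\mathbb P}\sum_tw_t^+.$$

Suppose that $\mathbb E_{\mathbb Q}\operatorname{Regret}_T(U)<U\mu T$, and let $E=\{\sum_tw_t^+\ge UT/2\}$. Markov's inequality gives $\mathbb Q(E)\ge1/2$ and $\mathbb P(E)\le2\tau/(U\mu T)$. By (13),

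$$U\mu T\le8\tau e^{J/2}\le2^{J+3}\tau.$$

The expected regret under $\mathbb Q$ is nonnegative, so in all cases it is at least $U\mu T-2^{J+3}\tau$. Using the better of the two pairs proves item 1.

### C.3 Tail profiles: the Lipschitz term

Let $\mu=\Psi^G/(4T)$. Draw $T$ independent $\pm G$ coins with mean $\mu$, and use them as noiseless feedback, with one exception. Put $W_t=\tau+\sum_{s\le t}g_sw_s$. At the first round with $G|w_t|>W_{t-1}$, answer $g_t=-G\operatorname{sign}(w_t)$, and use zero losses afterwards. The exception makes $\operatorname{Regret}_T(0)>\tau$, so it occurs with probability at most $\delta_1$.

Let $E$ be the event that no exception occurs and $W_T\ge2^{J+10}\tau$. With fair coins, the process $W$ frozen just before the exception is a nonnegative martingale. So $E$ has probability at most $2^{-J-10}$ under fair coins.

The divergence of the biased coins from the fair ones is at most $T\mu^2/G^2\le J/16$. By (13), under the biased coins $E$ has probability at most

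$$\frac{J/16+\ln2}{(J+10)\ln2}\le\frac1{10}.$$

A $\operatorname{Binomial}(n,\pi)$ variable with $\pi>1/n$ is at least its mean with probability greater than $1/4$ (Greenberg and Mohri, 2014). Thus the coins sum to at least $\mu T$ with probability at least $1/4$; for $T=1$ this is immediate. With probability at least $1/4-1/10-\delta_1>1/8$, we obtain

$$\operatorname{Regret}_T(U)\ge U\Psi^G/4-2^{J+10}\tau.\tag{14}$$

### C.4 Tail profiles: the noise term

Take $Q,P,\mu,\kappa$ from Lemma 7 with $k=K_J$, so that $\mu T=\gamma\Psi^\sigma/6$. We may assume

$$\mu T\ge4G\sqrt T.\tag{15}$$

Otherwise $\Psi^\sigma\le24\Psi^G/\gamma$, and (14) suffices.

Let $N=\lceil J/10\rceil$. For $i\le N$, define

$$a_i=2^{10i}\tau,\qquad\Gamma_i=\ln\frac N{\delta_{10i}},\qquad\Gamma=\sum_{i\le N}\Gamma_i,\qquad n_i=\frac{4T\Gamma_i}\Gamma.$$

Note that $\Gamma_i\ge\ln1000$. If $j\le J$ and $i=\lceil j/10\rceil$, then $\Lambda_j\le\ln(800N^2/\delta_{10i})\le2\Gamma_i$. Hence $K_J\le20\Gamma$, and

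$$n_i\kappa\le160\gamma\,\Gamma_i\le\Gamma_i/200.\tag{16}$$

**The adversary.** A *benign* round draws its feedback from $Q$, and a *hostile* round draws it from $P$. In either kind of round, if $w_t<0$, the answer is instead $g_t=\hat g_t=G$.

The game passes through levels $1,\dots,N$, starting with $s_1=1$. A level $i$ that starts in round $s_i$ is *completed* in the first round $s_{i+1}\in[s_i,T]$ with

$$\mu\sum_{t=s_i}^{s_{i+1}}w_t^+>a_i.$$

The adversary sees this before answering round $s_{i+1}$. The level is *fast* if it is completed and $s_{i+1}-s_i\le n_i$.

At the start of level $i$, after seeing $w_{s_i}$, the adversary computes two quantities:

- $H_i=\sum_{t<s_i}(g_tw_t)^+$, an upper bound on the learner's gain so far;
- $f_i$, the conditional probability that the level would be fast if all rounds from $s_i$ on were hostile.

It *attacks* the level if and only if $H_i\le a_i/2$ and $f_i\ge e^{-\Gamma_i/4}$. In an attacked level, the first $\lfloor n_i\rfloor$ rounds are hostile and the later ones are benign. In an unattacked level, all rounds are benign.

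The round in which level $i$ is completed is handled as follows.

- If the level is attacked and fast, the attack *succeeds*. This round is hostile, and all later losses are zero.
- Otherwise, if $i<N$, level $i+1$ starts in this same round and determines its feedback.
- Otherwise, the losses are zero from this round on.

We now bound the probabilities of five bad events.

**Step 1: an attack succeeds.** Let $\alpha_i$ be the probability of a success at level $i$. On that event,

$$\operatorname{Regret}_T(0)>a_i-H_i\ge2^{10i-1}\tau.$$

These events are disjoint, so safety gives

$$\alpha_i\le\delta_{10i},\qquad\sum_i\alpha_i\le\delta_1\le10^{-3}.\tag{17}$$

**Step 2: the attacks take too long.** An attack on level $i$ succeeds with conditional probability $f_i\ge e^{-\Gamma_i/4}$. So level $i$ is attacked with probability at most $\alpha_ie^{\Gamma_i/4}$.

Let $T_{\rm att}$ be the sum of $n_i$ over the attacked levels. Using $xe^{-x/4}\le4/e$, (17), and the Cauchy–Schwarz inequality,

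$$\mathbb ET_{\rm att}\le\frac{4T}\Gamma\sum_i\Gamma_ie^{\Gamma_i/4}\alpha_i\le\frac{6T}\Gamma\sum_ie^{\Gamma_i/2}\alpha_i\le\frac{6T}\Gamma\sum_i\sqrt{N\alpha_i}\le\frac{6TN\sqrt{\delta_1}}\Gamma.$$

Since $\Gamma\ge N\ln1000$, this is at most $0.0275\,T$. Thus $\mathbb P(T_{\rm att}>T/4)\le0.11$.

**Step 3: the learner gains too much.** Positive gains occur only in benign rounds, where $(g_tw_t)^+$ has conditional mean at most $6\mu w_t^+$. The benign rounds answered in level $i$ satisfy $\mu\sum w_t^+\le a_i$. They therefore contribute at most $6a_i$ in expectation.

Let $H=\sum_{t\le T}(g_tw_t)^+$. Markov's inequality gives

$$\mathbb P(H>128a_N)\le0.05,\qquad\mathbb P(\text{level $i$ starts and }H_i>a_i/2)\le\frac{12}{1023}<0.02.\tag{18}$$

**Step 4: all levels are completed.** Suppose that level $i$ starts with $f_i<e^{-\Gamma_i/4}$, so that it is not attacked. Whether it is fast is determined after at most $\lfloor n_i\rfloor$ further observations. Over these observations, the divergence of the benign continuation from the hostile one is at most $n_i\kappa$. By (13) and (16), the level is fast with conditional probability at most

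$$\frac{\Gamma_i/200+\ln2}{\Gamma_i/4}\le0.02+\frac{4\ln2}{\ln1000}<0.43.$$

The only other reason not to attack is $H_i>a_i/2$. By (18),

$$\mathbb P(\text{level $i$ starts, is unattacked, and is fast})\le0.45.$$

Let $F$ be the event that all $N$ levels are completed without a successful attack. On $F$, every fast level is unattacked. Every other level lasts more than $n_i$ rounds, and the durations sum to at most $T$. The values $\Gamma_i$ of these slow levels therefore sum to at most $\Gamma/4$. Consequently,

$$\tfrac34\Gamma\,\mathbb P(F)\le\sum_i\Gamma_i\,\mathbb P(\text{level $i$ starts, is unattacked, and is fast})\le0.45\,\Gamma,$$

and $\mathbb P(F)\le0.6$.

**Step 5: the comparator is unlucky.** Let $m_t$ be the mean of $g_t$ given the past and $w_t$. The martingale $\sum_t(g_t-m_t)$ has variance at most $G^2T$. By (15) and Chebyshev's inequality, it ends below $-\frac32\mu T$ with probability at most $1/36$.

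**Conclusion.** The five bad events have total probability at most

$$0.001+0.11+0.05+0.6+\tfrac1{36}<\tfrac78.$$

Outside them, every round is benign or hostile, and at most $T/4$ rounds are hostile. We have $m_t\ge4\mu$ in benign rounds and $m_t\ge-2\mu$ in hostile ones. Therefore

$$\sum_tg_t\ge3\mu T-\tfrac12\mu T-\tfrac32\mu T=\mu T.$$

Since $10N\le J+9$, the learner gains at most $128a_N\le2^{J+16}\tau$. With probability at least $1/8$,

$$\operatorname{Regret}_T(U)\ge\frac\gamma6\,U\Psi^\sigma-2^{J+16}\tau.$$

Together with (14), this proves item 2. ∎
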